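\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Id}{\mathrm{Id}}

\title{Transport of densities with a prescribed switching schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vector fields of a driftless system on a closed connected manifold are to be used one at a time, in an order fixed in advance, with amplitudes given by a smooth time-varying feedback. We prove that an order that steers every point to every point also transports every smooth positive probability density exactly to every other. When the fields used are bracket generating, a strict Hall inequality characterizes the pairs of densities that an order connects. All pairs are then connected if and only if the order joins any two sets of positive volume, which can happen even if each point reaches only a null set. This criterion fails for some systems that are merely controllable. We also show that, for complete fields that are controllable on a neighborhood of a smooth, compact, uniformly convex domain, one order realizes all quadratic optimal maps between smooth positive densities on that domain.
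\end{abstract}

\section{Introduction}

Let $f_1,\dots,f_m$ be smooth vector fields on a closed connected $n$-dimensional manifold $M$, and consider the system
\begin{equation}\label{eq:driftless}
\dot x=\sum_{i=1}^m u_if_i(x).
\end{equation}
Caponigro and Vicari \cite[Proposition 1]{CV} showed that, if \eqref{eq:driftless} is controllable, then any two smooth positive probability densities are coupled by the flow of a time-varying feedback. Their feedback has a special form: at each instant only one field is active, the same at all points of $M$. The list of active fields comes from cutting an isotopy into small pieces. It therefore depends on the densities, and the proof gives no uniform bound on its length. The same holds for their realization of optimal transport maps \cite[Theorem 4]{CV}.

We ask whether this list can be fixed in advance and, if so, \emph{which lists will do}. We call a list $\sigma=(i_1,\dots,i_k)$ a \emph{schedule} with $k$ \emph{legs}. It defines the system
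\begin{equation}\label{eq:schedule}
\dot x=u\,f_{i_j}(x)\qquad\text{for } t\in\Big[\frac{j-1}{k},\frac jk\Big],\quad j=1,\dots,k.
\end{equation}
Only the order of the fields is prescribed. The scalar feedback $u=u(t,x)$ may vary in time within a leg.

One might expect a density to need a longer schedule than a single agent. Agents driven by a common smooth feedback cannot meet or overtake each other along an orbit, and the final density has to be matched exactly. We prove that a density never needs more legs, and sometimes needs fewer (Theorem~\ref{thm:schedule}).

First, a schedule that joins every point to every point transports every smooth positive probability density to every other. No condition on Lie brackets is required. Second, if the fields occurring in $\sigma$ are bracket generating, then $\sigma$ transports one such measure $\mu$ to another $\nu$ if and only if
\begin{equation}\label{eq:hall}
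\begin{gathered}
\mu(A)+\nu(B)<1\ \text{ for all Borel sets $A,B$ of positive volume}\\
\text{such that no trajectory goes from $A$ to $B$.}
\end{gathered}\tag{H}
\end{equation}

The second statement applies also when $k<n$, in which case each agent can reach only a null set. For example, a population of unicycles on a closed oriented surface of negative curvature can be given any smooth positive distribution of positions and headings, starting from any other, by first driving and then turning. The bracket condition in this statement cannot be replaced by controllability, because a null set may carry an obstruction (Example~\ref{ex:null}).

The proof also covers systems with drift and an open convex control set. For these, controllability in a given time by step controls implies exact controllability between smooth positive densities, in the same time and with the same constraint (Theorem~\ref{thm:general}). In all these cases the infimum of the energy of the feedbacks is the Kantorovich cost (Theorem~\ref{thm:cost}). Finally, in the Euclidean setting of \cite[Theorem 4]{CV}, a single schedule realizes all the optimal maps (Theorem~\ref{thm:brenier}).

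\subsection{Contents}

Section~\ref{sec:cont} treats the continuity equation. The pairs of densities that can be connected form a convex cone. Proposition~\ref{prop:linear} implies that this cone is open in the uniform norm, and Proposition~\ref{prop:dual} describes the linear functionals that support it. We deduce the main results in Subsection~\ref{sub:main}, prove the two propositions in Subsections~\ref{sub:linear} and~\ref{sub:dual}, and give examples in Subsection~\ref{sub:examples}. Section~\ref{sec:opt} contains the two results on optimal transport.

\subsection{State of the art}

Moser's theorem \cite{Moser} was extended to bracket generating distributions by Khesin and Lee \cite{KL}; see also Arguill\`ere and Tr\'elat \cite{AT}. In these works the fields may act simultaneously. The results of \cite{CV} use one field at a time and rest on the theorem of Agrachev and Caponigro \cite{AC}, which bounds the number of factors near the identity. The classical example of a schedule that serves for all densities is the Knothe--Rosenblatt rearrangement \cite{Knothe,Rosenblatt}, which uses each of the $n$ coordinate fields once. We know of no earlier characterization of such schedules for general fields.

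The control of the Liouville equation was proposed by Brockett \cite{Brockett}; see also \cite{Raginsky}. For control-affine systems, Elamvazhuthi \cite{E1,E2} turns transport plans into feedbacks by averaging trajectories. These feedbacks are in general only measurable and need not generate a flow. The same class is used in the Benamou--Brenier formulas of \cite{E1,CGP}, which concern the kind of cost studied in \cite{AL}. Borz\`i, Caponigro and Vicari \cite{BCV} give a Moser-type construction for a kinetic equation under a compatibility condition, and suggest that the interpolating densities be treated as unknowns. We do so here, although we do not cover their noncompact phase space.

Condition \eqref{eq:hall} is a strict form of the condition of Strassen \cite{Strassen} and Kellerer \cite{Kellerer} for the existence of a plan concentrated on a relation. What we prove is that strictness yields a smooth flow. Several of our tools are borrowed. Convexity in the variables density and momentum is due to Benamou and Brenier \cite{BB}. The use of the Hahn--Banach theorem to produce smooth objects follows Sullivan \cite{Sullivan}. Smoothing by averaging products of flows is familiar from random switching \cite{BH}. Lemma~\ref{lem:plessner} is a version, for bracket generating fields, of Plessner's theorem \cite{Plessner} on translates of a measure.

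\subsection{Preliminaries}

Fix a Riemannian volume $dV$ on $M$. The words null, absolutely continuous and singular refer to $dV$. Let $\D$ be the set of probability measures $\mu=\rho_\mu dV$ with $\rho_\mu$ smooth and strictly positive. We write $e^{sf}$ for the flow of $f$, and $\circ$ for the ordinary composition of maps.

A function on $[0,1]\times M$ is \emph{piecewise smooth} if it is $C^\infty$ on each $[t_{l-1},t_l]\times M$ for some finite partition of $[0,1]$. Conditions on its values apply to both one-sided values at $t_l$. All our feedbacks are piecewise smooth, so their flows consist of diffeomorphisms.

We work with the more general system
\begin{equation}\label{eq:general}
\dot x=g_0(t,x)+\sum_{i=1}^r u_ig_i(t,x),\qquad t\in[0,1],\quad u\in U.
\end{equation}
Here the fields $g_i$ are smooth in $x$ and piecewise constant in $t$, and $U\subseteq\R^r$ is nonempty, open and convex. System \eqref{eq:schedule} is the case $g_0=0$, $r=1$, $U=\R$, with $g_1=f_{i_j}$ on the $j$-th leg.

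For $u\in L^2([0,1],\R^r)$ let $\phi_u^t$ be the flow of \eqref{eq:general}, and put $\Phi_u=\phi_u^1$. Let $\U$ be the set of such controls with values in $\overline U$. Step controls with values in $U$ are dense in $\U$. We use the following standard facts, see \cite{AS,Trelat}. The map $(u,x)\mapsto\Phi_u(x)$ is smooth, and weak convergence of controls implies uniform convergence of flows. The differential of $u\mapsto\Phi_u(x)$ is
\begin{equation}\label{eq:variation}
v\mapsto\int_0^1\sum_{i=1}^r v_i(t)Y_i(t)\,dt,\qquad
Y_i(t)=D\big(\Phi_u\circ(\phi_u^t)^{-1}\big)\,g_i(t,\phi_u^t(x)).
\end{equation}
The control $u$ is \emph{regular at $x$} if this differential is onto.

\begin{definition}
The system \emph{joins} $x$ to $y$ if $\Phi_u(x)=y$ for some $u\in\U$. It joins a set $A$ to a set $B$ if it joins some point of $A$ to some point of $B$. It \emph{transports} $\mu$ to $\nu$ if the time-one flow of some $U$-valued feedback pushes $\mu$ forward to $\nu$. It is \emph{universal} if it transports $\mu$ to $\nu$ for all $\mu,\nu\in\D$.
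\end{definition}

Thus \eqref{eq:hall} concerns the pairs $A,B$ such that $A$ is not joined to $B$. We apply the same words to a schedule. In particular $\sigma$ joins $x$ to $y$ exactly when
\[
y=e^{s_kf_{i_k}}\circ\dots\circ e^{s_1f_{i_1}}(x)\quad\text{for some }s\in\R^k.
\]
A finite family of fields is called \emph{controllable} if the driftless system that it defines steers every point to every point. Bracket generating families on $M$ are controllable, by the Chow--Rashevskii theorem.

For a diffeomorphism $\Phi$ and $h\in C^0(M)$, let $\Phi_\#h$ be the density of the pushforward of $h\,dV$. For a finite signed measure $\xi$ write $\langle\xi,h\rangle=\int h\,d\xi$, and define $\Phi^*\xi$ by
\[
\langle\Phi^*\xi,h\rangle=\langle\xi,\Phi_\#h\rangle .
\]
This is the image of $\xi$ under $\Phi^{-1}$, multiplied by a smooth positive function. Hence $\Phi^*$ preserves the order and the Jordan and Lebesgue decompositions. Moreover $\Phi^*(a\,dV)=(a\circ\Phi)\,dV$.

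\section{Controllability of the continuity equation along a schedule}\label{sec:cont}

\subsection{Main results}\label{sub:main}

\begin{theorem}\label{thm:schedule}
Let $M$ be closed and connected, and let $\sigma=(i_1,\dots,i_k)$ be a schedule.
\begin{itemize}
\item[$(i)$] If $\sigma$ joins every point to every point, then $\sigma$ is universal.
\item[$(ii)$] Let $f_{i_1},\dots,f_{i_k}$ be bracket generating and $\mu,\nu\in\D$. Then $\sigma$ transports $\mu$ to $\nu$ if and only if \eqref{eq:hall} holds. In particular, $\sigma$ is universal if and only if it joins $A$ to $B$ for all Borel sets $A,B$ of positive volume.
\item[$(iii)$] Let $f_{i_1},\dots,f_{i_k}$ be controllable. There is $\varepsilon>0$ such that $\sigma$ transports $\mu\in\D$ to $\nu\in\D$ whenever $\|\rho_\nu-\rho_\mu\|_\infty<\varepsilon\min\rho_\mu$.
\end{itemize}
\end{theorem}

Every controllable system on $M$ has a schedule as in $(i)$, see Remark~\ref{rem:exists}. By $(iii)$, uniformly close densities are connected by using each field once, in any order.

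Parts $(i)$ and $(ii)$ follow from a statement on system \eqref{eq:general}, which holds under either of two assumptions.
\begin{itemize}
\item[(A1)] For every $z\in M$ there are $u,v\in\U$ such that $u$ is regular at $z$ and $v$ is regular at $\Phi_v^{-1}(z)$.
\item[(A2)] The system is \eqref{eq:schedule}, and $f_{i_1},\dots,f_{i_k}$ are bracket generating.
\end{itemize}

\begin{theorem}\label{thm:general}
Let $M$ be closed and connected.
\begin{itemize}
\item[$(i)$] Under {\rm(A1)} or {\rm(A2)}, system \eqref{eq:general} transports $\mu\in\D$ to $\nu\in\D$ if and only if \eqref{eq:hall} holds.
\item[$(ii)$] If \eqref{eq:general} joins every point to every point by a step control in $\U$, then {\rm(A1)} holds and the system is universal.
\end{itemize}
\end{theorem}

To set up the proof, consider the linear equation
\begin{equation}\label{eq:linear}
\partial_t\rho+\mathrm{div}\Big(\rho g_0+\sum_{i=1}^r w_ig_i\Big)=0 .
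\end{equation}
By a \emph{solution} we mean a piecewise smooth pair $(\rho,w)$, with $\rho$ continuous, that satisfies \eqref{eq:linear} on each piece. Its \emph{endpoints} $(\rho(0,\cdot),\rho(1,\cdot))$ belong to
\[
Z=\Big\{(\alpha,\beta)\in C^\infty(M)^2:\ \int\alpha\,dV=\int\beta\,dV\Big\}.
\]
We give $Z$ the \emph{uniform} norm.

A solution is \emph{admissible} if it takes values in the open convex cone
\[
\Gamma=\{(\rho,w)\in\R\times\R^r:\ \rho>0,\ w/\rho\in U\}.
\]
In that case $\mathbf u=w/\rho$ is a $U$-valued feedback whose flow carries $\rho(0,\cdot)$ to $\rho(t,\cdot)$. Conversely, a $U$-valued feedback and a smooth positive initial density give an admissible solution.

Let $\C\subset Z$ be the set of endpoints of admissible solutions. It is a nonempty convex cone, and the system transports $\mu$ to $\nu$ exactly when $(\rho_\mu,\rho_\nu)\in\C$. For $p\in\C$ put
\[
J(p)=\inf\Big\{\int_0^1\!\!\int_M\frac{|w|^2}{\rho}\,dV\,dt:\ (\rho,w)\text{ admissible with endpoints }p\Big\}.
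\]
Like its integrand, $J$ is convex and positively homogeneous of degree one.

We need two propositions, whose proofs are postponed.

\begin{proposition}\label{prop:linear}
Assume {\rm(A1)}, or that the system is \eqref{eq:schedule} with $f_{i_1},\dots,f_{i_k}$ controllable. There is a constant $C$ such that every $p\in Z$ is the pair of endpoints of a solution with
\[
\|\rho\|_\infty+\|w\|_\infty\le C\|p\|_\infty .
\]
Consequently $\C$ is open in $Z$, and $J$ is locally bounded on $\C$.
\end{proposition}

\begin{proposition}\label{prop:dual}
Assume {\rm(A1)} or {\rm(A2)}. Let $\lambda\in\{0,1\}$, and let $\ell$ be a continuous linear functional on $Z$ with $\ell\le\lambda J$ on $\C$. Then
\begin{equation}\label{eq:ell}
\ell(\alpha,\beta)=\int b\beta\,dV-\int a\alpha\,dV-\langle\kappa_0,\alpha\rangle-\langle\kappa_1,\beta\rangle ,
\end{equation}
where $a,b$ are integrable Borel functions and $\kappa_0,\kappa_1$ are finite nonnegative measures. Moreover, there is a Borel set $M'$ of full volume such that
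\begin{equation}\label{eq:pointwise}
b(y)-a(x)\le\lambda\|u\|_{L^2}^2\quad\text{whenever }x,y\in M',\ u\in\U,\ \Phi_u(x)=y .
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Necessity in $(i)$.} Let $A,B$ have positive volume, with $A$ not joined to $B$. Each trajectory of a $U$-valued feedback is the trajectory of a control in $\U$. So the time-one flow $P$ of such a feedback satisfies $P(A)\cap B=\emptyset$. It follows that the linear functional
\[
\Lambda(\alpha,\beta)=\int_A\alpha\,dV+\int_B\beta\,dV-\int_M\beta\,dV
\]
is nonpositive on $\C$. It is not identically zero, since there are elements of $\D$ that give mass more than $1/2$ to $A$ and to $B$, respectively. As $\C$ is open, $\Lambda<0$ on $\C$. This is \eqref{eq:hall}.

\emph{Sufficiency in $(i)$.} Assume \eqref{eq:hall}, and suppose that $p=(\rho_\mu,\rho_\nu)\notin\C$. By the Hahn--Banach theorem there is a continuous linear functional $\ell$ with
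\begin{equation}\label{eq:separation}
\ell(q)<\ell(p)\quad\text{for all }q\in\C .
\end{equation}
Since $\C$ is a cone, $\ell\le0$ on $\C$ and $\ell(p)\ge0$. Apply Proposition~\ref{prop:dual} with $\lambda=0$, and for $s\in\R$ put
\[
A_s=\{x\in M':a(x)\le s\},\qquad B_s=\{y\in M':b(y)>s\}.
\]
By \eqref{eq:pointwise}, $A_s$ is not joined to $B_s$. The layer cake formula turns \eqref{eq:ell} into
\begin{equation}\label{eq:cake}
\ell(p)=\int_\R\big(\mu(A_s)+\nu(B_s)-1\big)\,ds-\langle\kappa_0,\rho_\mu\rangle-\langle\kappa_1,\rho_\nu\rangle .
\end{equation}
If $A_s$ and $B_s$ both have positive volume, the integrand is negative by \eqref{eq:hall}. If one of them is null, the integrand is nonpositive, and it vanishes only if the other has full volume.

Hence $\ell(p)\ge0$ forces $\ell(p)=0$ and $\kappa_0=\kappa_1=0$. It also forces, for almost every $s$, one of $A_s,B_s$ to be null and the other to have full volume. Formula \eqref{eq:cake} is valid for any two elements of $\D$ in place of $\mu,\nu$, and it now gives zero for all of them. By homogeneity $\ell=0$ on $\C$, which contradicts \eqref{eq:separation}.

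\emph{Proof of $(ii)$.} Fix the number of steps in each interval on which the $g_i$ are constant. The flow of a step control then depends smoothly on a finite-dimensional parameter $\pi$, which consists of the values of the control and of its jump times inside these intervals. Countably many such families $\Phi_\pi$ contain the flows of all step controls.

Fix $z\in M$. By Sard's theorem, some point is a regular value of all the maps $\pi\mapsto\Phi_\pi(z)$. By hypothesis it is reached from $z$ by a step control $u\in\U$. The derivative of $\Phi_\pi(z)$ with respect to a jump time $t$ is $\sum_i(u_i(t^-)-u_i(t^+))Y_i(t)$. The $Y_i$ are continuous at $t$, so this vector lies in the image of \eqref{eq:variation}. So do the derivatives with respect to the values. Thus $u$ is regular at $z$.

At $x=\Phi_\pi^{-1}(z)$ we have
\begin{equation}\label{eq:inverse}
\partial_\pi\big(\Phi_\pi^{-1}(z)\big)=-\big(D\Phi_\pi(x)\big)^{-1}(\partial_\pi\Phi_\pi)(x).
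\end{equation}
So the same argument, applied to $\pi\mapsto\Phi_\pi^{-1}(z)$, gives the control $v$ in (A1). Finally, \eqref{eq:hall} holds vacuously for all $\mu,\nu$, and $(i)$ applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
In \eqref{eq:schedule}, replacing an open-loop control by its mean on each leg does not change $\Phi_u$. So $(i)$ follows from Theorem~\ref{thm:general}$(ii)$.

The first assertion of $(ii)$ is Theorem~\ref{thm:general}$(i)$. If all sets of positive volume are joined, \eqref{eq:hall} is vacuous. If $A$ and $B$ have positive volume and $A$ is not joined to $B$, then \eqref{eq:hall} fails for any $\mu,\nu\in\D$ with $\mu(A),\nu(B)>1/2$.

For $(iii)$, add to the stationary solution $(\rho,w)=(\rho_\mu,0)$ the solution with endpoints $(0,\rho_\nu-\rho_\mu)$ given by Proposition~\ref{prop:linear}. With $\varepsilon=1/C$ the sum is admissible.
\end{proof}

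\subsection{Proof of Proposition~\ref{prop:linear}}\label{sub:linear}

We use the Orbit Theorem in the following form, together with an averaging lemma.

\begin{theorem}[Sussmann \cite{Sussmann}; see also {\cite[Chapter 5]{AS}}]\label{thm:orbit}
Let $\mathcal F$ be a controllable finite family of complete smooth vector fields on a manifold. Then every tangent space is spanned by the fields $G_*f$, where $f\in\mathcal F$ and $G$ is a finite product of flows of fields of $\mathcal F$.
\end{theorem}

\begin{lemma}\label{lem:average}
Let $\Psi_\tau$, $\tau\in\R^N$, be a smooth family of diffeomorphisms of $M$. Let $W\subseteq M$ be open, and let $\chi\in C_c^\infty(\R^N)$ be a probability density. Suppose that $\partial_\tau\Psi_\tau(x)$ is onto for all $x\in W$ and $\tau\in\mathrm{supp}\,\chi$. Then there is a smooth function $K\ge0$ on $W\times M$ such that
\begin{equation}\label{eq:kernel}
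\int\chi(\tau)\,(\Psi_\tau)_\#h\,d\tau=\int_WK(x,\cdot)\,h(x)\,dV(x)\qquad\text{for }h\in C^0_c(W).
\end{equation}
Each $K(x,\cdot)$ is a probability density, positive at $\Psi_\tau(x)$ whenever $\chi(\tau)>0$. For every finite signed measure $\eta$, the measure $\int\chi(\tau)\Psi_\tau^*\eta\,d\tau$ is absolutely continuous on $W$, with smooth density $x\mapsto\int K(x,y)\,d\eta(y)$.
\end{lemma}

\begin{proof}
The map $(x,\tau)\mapsto(x,\Psi_\tau(x))$ into $W\times M$ is proper on $W\times\mathrm{supp}\,\chi$, and is a submersion near this set. By integration along its fibers, it pushes $\chi\,dV\,d\tau$ forward to a measure with a smooth density $K$. For fixed $x$, the measure $K(x,\cdot)\,dV$ is the image of $\chi\,d\tau$ under $\tau\mapsto\Psi_\tau(x)$. This gives \eqref{eq:kernel} and the properties of $K$. Pairing \eqref{eq:kernel} with $\eta$ gives the last assertion.
\end{proof}

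Call a family $\Psi_\tau$ \emph{spanning} if $\Psi_0=\Id$ and $\partial_\tau\Psi_\tau(x)$ is onto at $\tau=0$ for every $x\in M$. For such a family, Lemma~\ref{lem:average} applies with $W=M$ whenever $\chi$ is supported close enough to $0$.

If fields $X_l=(G_l)_*f_{j_l}$, $l=1,\dots,N$, span every tangent space, then
\begin{equation}\label{eq:spanning}
\Psi_\tau=e^{\tau_NX_N}\circ\dots\circ e^{\tau_1X_1},\qquad
e^{\tau_lX_l}=G_l\circ e^{\tau_lf_{j_l}}\circ G_l^{-1},
\end{equation}
is a spanning family.

\begin{remark}\label{rem:exists}
For a controllable system on $M$, such fields exist by Theorem~\ref{thm:orbit} and compactness. The flows in \eqref{eq:spanning} then form a schedule that joins each point to all points within some fixed distance. A finite repetition of it joins every point to every point.
\end{remark}

Under (A1) we use other families. Regularity is an open condition, so the controls $u,v$ in (A1) can be taken to be step controls with values in $U$. The differential \eqref{eq:variation} remains onto when restricted to step functions, since these are dense. With \eqref{eq:inverse}, this gives for each $z\in M$ two families of step functions $u_z(\tau),v_z(\tau)$, affine in $\tau\in\R^n$ and $U$-valued for small $\tau$, such that
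\begin{equation}\label{eq:families}
\tau\mapsto\Phi_{u_z(\tau)}(z)\quad\text{and}\quad\tau\mapsto\Phi_{v_z(\tau)}^{-1}(z)\quad\text{are submersions at }0 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
\emph{Step 1.} There is a spanning family $\Psi_\tau=F_L\circ\dots\circ F_1$ whose factors have the form $\Phi_v^{-1}\circ\Phi_u$, where $u,v$ are step functions on a fixed partition that depend affinely on $\tau$.

For a schedule with controllable fields, take \eqref{eq:spanning}, built from these fields. Indeed $e^{sf_{i_j}}=\Phi_0^{-1}\circ\Phi_u$, where $u=ks$ on the $j$-th leg and $u=0$ elsewhere. Under (A1), the family $\Phi_{u_z(0)}^{-1}\circ\Phi_{u_z(\tau)}$ is the identity at $\tau=0$, and its $\tau$-derivative there is onto at all points near $z$. By compactness, a product of finitely many such families, with independent parameters, is spanning.

\emph{Step 2.} Let $h\in C^\infty(M)$ and let $u$ be any step function. Then $\rho=(\phi_u^t)_\#h$, $w=u\rho$ is a solution with endpoints $(h,(\Phi_u)_\#h)$. Denote it by $S(u,h)$. For $F=\Phi_v^{-1}\circ\Phi_u$, the difference $S(u,h)-S(v,F_\#h)$ has endpoints $(h-F_\#h,0)$.

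Apply this to $F_l$ and $(F_{l-1}\circ\dots\circ F_1)_\#h$, and sum over $l$. We obtain a solution with endpoints $(h-(\Psi_\tau)_\#h,0)$. It is smooth in $(\tau,t,x)$ on the pieces of a fixed partition. No derivative of $h$ appears in it, so for $|\tau|\le1$ it is bounded by a constant times $\|h\|_\infty$.

Choose $\chi$ as in Lemma~\ref{lem:average} for $W=M$, supported in $|\tau|\le1$ and with $\chi(0)>0$. Let $\K h$ denote the function \eqref{eq:kernel}. Averaging the above solutions against $\chi$ gives a solution with endpoints $(h-\K h,0)$, bounded by a constant times $\|h\|_\infty$.

\emph{Step 3.} The operator $\K$ is compact on $C^0(M)$. By Lemma~\ref{lem:average}, a measure fixed by its adjoint has a smooth density $\varphi$, and
\[
\varphi(x)=\int K(x,y)\varphi(y)\,dV(y).
\]
Since $K(x,\cdot)$ is a probability density that is positive near $x$, the set where $\varphi$ is maximal is open. Hence $\varphi$ is constant. By the Fredholm alternative, the range of $I-\K$ is the space of continuous functions of mean zero. By the open mapping theorem, each such function $h_0$ equals $h-\K h$ with $\|h\|_\infty\le C'\|h_0\|_\infty$. If $h_0$ is smooth, then so is $h=h_0+\K h$.

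Given $(\alpha,\beta)\in Z$, put $\alpha'=(\Phi_0^{-1})_\#\beta$. Steps 2 and 3 give a solution with endpoints $(\alpha-\alpha',0)$. Adding $S(0,\alpha')$ proves the first assertion.

Finally, the values of an admissible solution form a compact subset of the open cone $\Gamma$. If we add a uniformly small solution, the sum is admissible and its energy stays bounded. So $\C$ is open and $J$ is locally bounded.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dual}}\label{sub:dual}

A functional on $Z$ is represented by two measures, and the main task is to determine the sign of their singular parts. Under (A2) there may be no regular control, and we rely on the next lemma. This is the only place where brackets are needed.

\begin{lemma}\label{lem:plessner}
Let $\mathcal F$ be a finite bracket generating family on $M$. Let $\theta,\kappa$ be finite nonnegative measures with $(e^{sf})^*\theta\le\kappa$ for all $f\in\mathcal F$ and $|s|\le1$. Then $\theta$ is absolutely continuous.
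\end{lemma}

\begin{proof}
Let $\|\cdot\|$ be the total variation norm. Let $C\ge1$ bound the norms of the operators $(e^{sf})^*$ for $f\in\mathcal F$ and $|s|\le1$.

Fix $f\in\mathcal F$ and $\varepsilon>0$, and put $\theta_s=(e^{sf})^*\theta$. For $|s|\le1$ these measures lie in the separable space $L^1(\kappa)$, which is covered by countably many closed balls of radius $\varepsilon$. The map $s\mapsto\theta_s$ is weak-$*$ continuous and the norm is weak-$*$ lower semicontinuous. So the preimage of each ball is closed in $[-1,1]$. By Baire's theorem, one preimage contains a neighborhood of some $s_0\in(-1,1)$. Hence, for small $s$,
\[
\|\theta_s-\theta\|=\big\|(e^{-s_0f})^*(\theta_{s_0+s}-\theta_{s_0})\big\|\le2C\varepsilon .
\]
This proves that
\[
\omega(\delta):=\sup\big\{\|(e^{sf})^*\theta-\theta\|:\ f\in\mathcal F,\ |s|\le\delta\big\}\to0\quad\text{as }\delta\to0 .
\]

Next, consider the operators on vector fields
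\[
\Delta_f=\frac1\delta\big(I-(e^{\delta f})_*\big)=\frac1\delta\int_0^\delta(e^{sf})_*[f,\cdot\,]\,ds .
\]
As $\delta\to0$, the field $\Delta_{f_{j_1}}\cdots\Delta_{f_{j_d}}f$ converges uniformly to the bracket $[f_{j_1},[\dots,[f_{j_d},f]]]$. By compactness, the brackets with $0\le d\le d_0$ span every tangent space, for some $d_0$. Therefore, for all small $\delta>0$, so do the fields $G_*f$, where $f\in\mathcal F$ and $G$ is a product of at most $d_0$ time-$\delta$ flows of fields of $\mathcal F$.

Form the spanning family \eqref{eq:spanning} from these fields. For $|\tau|\le\delta$, the map $\Psi_\tau$ is a product of at most $L$ flows $e^{sf}$ with $|s|\le\delta$, where $L$ does not depend on $\delta$. Telescoping gives
\[
\|\Psi_\tau^*\theta-\theta\|\le LC^L\omega(\delta).
\]
Average this against a density $\chi$ supported close enough to $0$, depending on $\delta$. By Lemma~\ref{lem:average}, $\theta$ is within $LC^L\omega(\delta)$ of an absolutely continuous measure. Absolutely continuous measures form a norm-closed subspace, so the lemma follows as $\delta\to0$.
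\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
By the Hahn--Banach and Riesz theorems, there are finite signed measures $\xi,\eta$ with $\ell(\alpha,\beta)=\langle\eta,\beta\rangle-\langle\xi,\alpha\rangle$.

Let $h>0$ be smooth, and let $u$ be a step control with values in $U$. The solution $S(u,h)$ is admissible, so
\[
\langle\eta,(\Phi_u)_\#h\rangle-\langle\xi,h\rangle\le\lambda\|u\|_{L^2}^2\int h\,dV .
\]
Both sides are continuous in $u\in L^2$, so this holds for all $u\in\U$. As $h$ is arbitrary,
\[
\Phi_u^*\eta\le\xi+\lambda\|u\|_{L^2}^2\,dV .
\]
Write $\xi=a\,dV+\xi^{\mathrm s}$ and $\eta=b\,dV+\eta^{\mathrm s}$, with $\xi^{\mathrm s},\eta^{\mathrm s}$ singular. The inequality holds separately for the two parts. Thus, for every $u\in\U$,
\begin{equation}\label{eq:parts}
b\circ\Phi_u\le a+\lambda\|u\|_{L^2}^2\ \text{ a.e.},\qquad \Phi_u^*\eta^{\mathrm s}\le\xi^{\mathrm s}.
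\end{equation}

Let $M'$ be a Borel set of full volume that consists of Lebesgue points of both $a$ and $b$. If $x\in M'$ and $\Phi_u(x)\in M'$, then $x$ is a Lebesgue point of $b\circ\Phi_u-a$, because $\Phi_u$ is a diffeomorphism. So the first inequality of \eqref{eq:parts} holds at $x$, which is \eqref{eq:pointwise}.

It remains to show that $\xi^{\mathrm s}\ge0$ and $\eta^{\mathrm s}\le0$. Then \eqref{eq:ell} holds with $\kappa_0=\xi^{\mathrm s}$ and $\kappa_1=-\eta^{\mathrm s}$.

Assume (A1), and fix $z\in M$. Average $\Phi_{u_z(\tau)}^*\eta^{\mathrm s}\le\xi^{\mathrm s}$ over small $\tau$. By \eqref{eq:families} and Lemma~\ref{lem:average}, near $z$ the measure $\xi^{\mathrm s}$ is bounded below by an absolutely continuous measure. Being singular, it is nonnegative there. In the same way, averaging $\eta^{\mathrm s}\le(\Phi_{v_z(\tau)}^{-1})^*\xi^{\mathrm s}$ gives $\eta^{\mathrm s}\le0$ near $z$.

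Assume (A2). Every $e^{sf_{i_j}}$, $s\in\R$, is of the form $\Phi_u$. Taking positive and negative parts in \eqref{eq:parts}, we get
\[
(e^{sf_{i_j}})^*(\eta^{\mathrm s})^+\le(\xi^{\mathrm s})^+,\qquad
(e^{-sf_{i_j}})^*(\xi^{\mathrm s})^-\le(\eta^{\mathrm s})^- .
\]
By Lemma~\ref{lem:plessner}, the singular measures $(\eta^{\mathrm s})^+$ and $(\xi^{\mathrm s})^-$ are absolutely continuous. Hence they vanish.
\end{proof}

\subsection{Examples}\label{sub:examples}

A schedule that joins every two points has at least $n$ legs. A universal schedule can be shorter.

\begin{example}[Unicycles]
Let $M$ be the unit tangent bundle of a closed connected oriented Riemannian surface. Let $f_1$ generate the geodesic flow and $f_2$ the rotation of the fibers. The fields $f_1,f_2,[f_1,f_2]$ form a frame. The schedule $(2,1,2)$ joins every two points, so it is always universal.

Whether $(1,2)$ is universal depends on the metric.
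\begin{itemize}
\item It is universal if the geodesic flow is ergodic, in particular in negative curvature. The first leg alone then joins any two sets of positive volume.
\item It is universal on a flat torus. By Fubini's theorem, a set $A$ of positive volume has a slice of positive area in some direction with dense geodesics. The linear flow in that direction is ergodic, so the slice meets the projection of $B$ at some time.
\item It is not universal on the round sphere. Vectors close to the tangents of the equator are not joined to vectors based near a pole.
\end{itemize}
\end{example}

\begin{example}[Three legs in any dimension $n\ge3$]
Every closed connected manifold of dimension at least $3$ carries a smooth field $f_1$ whose flow is ergodic for a smooth volume \cite{Anosov}. It also carries a bracket generating pair $f_2,f_3$ \cite{Lobry}. By Theorem~\ref{thm:schedule}$(ii)$, the schedule $(1,2,3)$ is universal.
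\end{example}

\begin{example}[Compact groups]
Let $M$ be a compact connected Lie group, and let $f_{i_1},\dots,f_{i_k}$ be left-invariant fields that generate its Lie algebra. Let $H_i$ be the closure of $\exp(\R f_i)$. Then $\sigma$ is universal if and only if $H_{i_1}\cdots H_{i_k}=M$.

Indeed, the products $\exp(s_1f_{i_1})\cdots\exp(s_kf_{i_k})$ are dense in the compact set $H_{i_1}\cdots H_{i_k}$. If this set misses a point $y$, then small neighborhoods of the identity and of $y$ are not joined. Suppose instead that it is all of $M$, and let $A,B$ have positive volume. The Haar measure of $Ay\cap B$ is continuous in $y$ and has positive integral, so it is positive at one of these products.
\end{example}

The last example shows that in Theorem~\ref{thm:schedule}$(i)$ it is not enough to join almost every pair of points. It also shows that in $(ii)$ controllability cannot replace the bracket condition.

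\begin{example}[An obstruction carried by a null set]\label{ex:null}
On $M=\R^2/\mathbb Z^2$ let $f_1=q\,\partial_x$ and $f_2=\partial_y$, where $q\ge0$ is smooth and vanishes exactly on $\Sigma=\{0\}\times[0,\frac12]$. The system is controllable, since $(2,1,2)$ joins any two points through the circle $y=\frac34$. The schedule $(1,2)$ joins $(x,y)$ to $(x',y')$ whenever $x\neq0$ and $x'\neq0$. So it satisfies \eqref{eq:hall} for all $\mu,\nu\in\D$.

However, $q$ and $dq$ vanish on $\Sigma$. During the first leg we therefore have $\partial_t\rho=-\partial_x(uq\rho)=0$ on $\Sigma$. During the second leg $\int_0^1\rho(t,0,y)\,dy$ is constant. If $(1,2)$ transports $\mu$ to $\nu$, it follows that
\[
\int_0^{1/2}\rho_\mu(0,y)\,dy<\int_0^1\rho_\nu(0,y)\,dy .
\]
This fails when $\rho_\nu=1$ and $\rho_\mu\ge2$ on $\Sigma$.
\end{example}

\section{Optimal transport along a schedule}\label{sec:opt}

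We consider two problems: the least energy needed to transport one density to another, and the exact realization of the Euclidean optimal map.

\subsection{Preliminaries on optimal transport}

System \eqref{eq:general} defines the cost
\[
c(x,y)=\inf\big\{\|u\|_{L^2}^2:\ u\in\U,\ \Phi_u(x)=y\big\}\in[0,+\infty].
\]
It is lower semicontinuous, by weak compactness of bounded sets of controls. For a schedule with fewer than $n$ legs it is infinite almost everywhere. Let $\mathrm{Adm}(\mu,\nu)$ be the set of probability measures on $M\times M$ with marginals $\mu$ and $\nu$.

For the Euclidean problem we use the following regularity result.

\begin{theorem}[Caffarelli \cite{Caffarelli}; see {\cite[Theorem 12.50]{Villani}}]\label{thm:caff}
Let $\Omega\subset\R^n$ be a smooth, bounded, uniformly convex open set. Let $\mu,\nu$ be probability measures on $\Omega$ whose densities are smooth and strictly positive on $\overline\Omega$. Then the optimal map for the quadratic cost is $T=\nabla\varphi$, where $\varphi\in C^\infty(\overline\Omega)$, $D^2\varphi>0$ on $\overline\Omega$, and $T(\overline\Omega)=\overline\Omega$.
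\end{theorem}

\subsection{Main results}

\begin{theorem}\label{thm:cost}
Let $M$ be closed and connected. Assume {\rm(A1)} or {\rm(A2)}, and let $\mu,\nu\in\D$ satisfy \eqref{eq:hall}. Then
\[
\inf_{\mathbf u}\int_0^1\!\!\int_M|\mathbf u(t,x)|^2\,d\mu_t(x)\,dt
=\inf_{\gamma\in\mathrm{Adm}(\mu,\nu)}\int c\,d\gamma<+\infty .
\]
Here $\mathbf u$ ranges over the piecewise smooth $U$-valued feedbacks that transport $\mu$ to $\nu$, and $\mu_t$ is the image of $\mu$ under the flow of $\mathbf u$ at time $t$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:general}, $p=(\rho_\mu,\rho_\nu)$ lies in $\C$, and the left-hand side is $J(p)<+\infty$. If $P$ is the time-one flow of $\mathbf u$, the cost of the plan $(\Id,P)_\#\mu$ is at most the energy of $\mathbf u$. This gives one inequality.

By Proposition~\ref{prop:linear}, the convex function $J$ is locally bounded on the open set $\C$. It is therefore continuous, and has a continuous subgradient $\ell$ at $p$. By homogeneity, $\ell(p)=J(p)$ and $\ell\le J$ on $\C$. Apply Proposition~\ref{prop:dual} with $\lambda=1$. Every $\gamma\in\mathrm{Adm}(\mu,\nu)$ is concentrated on $M'\times M'$, where $b(y)-a(x)\le c(x,y)$. Hence
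\[
J(p)=\ell(p)\le\int b\,d\nu-\int a\,d\mu\le\int c\,d\gamma .\qedhere
\]
\end{proof}

We do not claim that a smooth feedback attains the infimum. The next result shows that in \cite[Theorem 4]{CV} the schedule can be chosen before the measures. Here we do not determine the least number of legs.

\begin{theorem}\label{thm:brenier}
Let $f_1,\dots,f_m$ be a controllable family of complete smooth vector fields on an open set $E\subseteq\R^n$. Let $\Omega$ be a smooth, bounded, uniformly convex open set with $\overline\Omega\subset E$. There is a schedule $\sigma$ such that, for all $\mu,\nu$ as in Theorem~\ref{thm:caff}, the optimal map $T$ is the restriction to $\Omega$ of the time-one flow of \eqref{eq:schedule} for some feedback on $E$. The feedback depends on $\mu,\nu$ on only $n$ of the legs.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:brenier}}

The following lemma is a weak form of the theorem of \cite{AC}, for compact supports. Its proof is the factorization argument of \cite{AC} and \cite[Lemma 9]{CV}.

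\begin{lemma}\label{lem:fixed}
Let $Q$ be the endpoint of a compactly supported isotopy of $E$ that starts at the identity. Then $Q$ is the time-one flow of \eqref{eq:schedule} for some schedule and some feedback.
\end{lemma}

\begin{proof}
Let the isotopy be supported in a compact set $E_0$. By Theorem~\ref{thm:orbit}, there is a family \eqref{eq:spanning} whose $\tau$-derivative at $0$ is onto at every point $x$ near $E_0$. Restrict $\tau$ to the orthogonal complement of the kernel of this derivative. The inverse function theorem then gives a smooth map $\tau(x,y)$, defined for $x$ near $E_0$ and $y$ near $x$, with $\Psi_{\tau(x,y)}(x)=y$ and $\tau(x,x)=0$.

By subdividing the isotopy, we may assume that $Q$ is as close to $\Id$ in $C^1$ as we wish. Then $\tau(x):=\tau(x,Q(x))$, extended by zero, is supported in $E_0$ and small in $C^1$. For $s\in[0,1]$ and $l=1,\dots,N$ put
\[
Q_{l,s}(x)=\Psi_{(\tau_1(x),\dots,\tau_{l-1}(x),s\tau_l(x),0,\dots,0)}(x).
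\]
These maps are $C^1$-close to $\Id$ and equal to $\Id$ outside $E_0$, so they are diffeomorphisms of $E$. They form a path from $\Id$ to $Q$, whose $l$-th part is generated by $v_lX_l$, with $v_l(s,\cdot)=\tau_l\circ Q_{l,s}^{-1}$. The flow of $v_lX_l$ is the conjugate by $G_l$ of the flow of $v_l(s,G_l(\cdot))f_{j_l}$. It is therefore a product of finitely many legs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:brenier}]
Fix an open coordinate cube $\Pi\supset\overline\Omega$ and a closed ball $B\supset\overline\Pi$, both centered at $0$. They need not lie in $E$.

\emph{Step 1. Factorization of $T$.} We use the partial Legendre transforms of $\varphi$. Extend $\varphi$ smoothly to a convex open neighborhood $\Omega'$ of $\overline\Omega$ on which $D^2\varphi>0$. For $j=1,\dots,n$ and $s\in[0,1]$ put
\[
T_{j,s}(x)=\big(\partial_1\varphi(x),\dots,\partial_{j-1}\varphi(x),\ (1-s)x_j+s\,\partial_j\varphi(x),\ x_{j+1},\dots,x_n\big).
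\]
If $T_{j,s}(x)=T_{j,s}(x')$, then every term of
\[
\sum_{i=1}^n\big(\partial_i\varphi(x)-\partial_i\varphi(x')\big)(x_i-x_i')
\]
is nonpositive, and strict convexity gives $x=x'$. In the same way, $DT_{j,s}(x)v=0$ implies $D^2\varphi(x)v\cdot v\le0$, so $v=0$. Hence $T_{j,s}$ is an embedding of $\Omega'$. It maps $\overline\Omega$ into $\Pi$, because $x$ and $T(x)$ both lie in $\Pi$.

Choose $\zeta\in C_c^\infty(\Omega')$ equal to $1$ on $\overline\Omega$, with $T_{j,s}(\mathrm{supp}\,\zeta)\subset\Pi$ for all $j$ and $s$. Define
\[
u_j\big(s,T_{j,s}(x)\big)=\zeta(x)\big(\partial_j\varphi(x)-x_j\big),
\]
and extend $u_j$ by zero. The time-one flow $L_j$ of $u_j\partial_j$ is compactly supported in $\Pi$, and $L_j\circ T_{j,0}=T_{j,1}$ on $\overline\Omega$. Consequently
\[
T=L_n\circ\dots\circ L_1\quad\text{on }\overline\Omega .
\]

\emph{Step 2. Transfer to a flow box.} Choose a field $f$ of the family and a point where it does not vanish. Rescaling and permuting the coordinates of a flow box gives embeddings $\psi_j:B\to E$ such that $(\psi_j)_*\partial_j$ is a constant multiple of $f$. After a reflection of the $j$-th coordinate, if necessary, $\psi_j$ preserves orientation. The map $\widetilde L_j=\psi_j\circ L_j\circ\psi_j^{-1}$, extended by the identity, is the flow of a single leg along $f$.

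By the disc theorem \cite[Chapter 8, Theorem 3.1]{Hirsch}, two orientation-preserving embeddings of a closed $n$-disc into a connected oriented $n$-manifold without boundary differ by a compactly supported ambient isotopy. Here $E$ is connected by controllability, and $B$ and $\overline\Omega$ are smooth discs. So there are maps $Q_0,\dots,Q_n$ as in Lemma~\ref{lem:fixed} with
\[
Q_0=\psi_1\ \text{on }\overline\Omega,\qquad
Q_j\circ\psi_j=\psi_{j+1}\ \text{on }B\ \ (0<j<n),\qquad
Q_n\circ\psi_n=\Id\ \text{on }\overline\Omega .
\]
Since $T(\overline\Omega)=\overline\Omega$, we obtain
\[
T=Q_n\circ\widetilde L_n\circ Q_{n-1}\circ\dots\circ Q_1\circ\widetilde L_1\circ Q_0\quad\text{on }\overline\Omega .
\]
The maps $Q_j$ do not depend on $\mu,\nu$. Realize each of them by Lemma~\ref{lem:fixed}, insert one leg along $f$ between consecutive ones, and rescale time. This gives $\sigma$.
\end{proof}

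\begin{remark}
Theorem~\ref{thm:brenier} does not extend to all diffeomorphisms of $\Omega$ isotopic to the identity. Take $E=\R^2$ with the fields $\partial_1,\partial_2$. During a leg, one component of a transported tangent vector is constant, so the vector turns by less than $\pi$. If $P$ is realized with $k$ legs, a continuous argument of $\partial_1P$ therefore has oscillation at most $2k\pi$ on $\Omega$. For a twist by $N$ full turns, supported in an annulus in $\Omega$, the oscillation is at least $2N\pi$.
\end{remark}

\end{document}
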